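\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{conjecture}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Fr}{Fr}

\title{Doubling Exponents and Frankl Constants of\\ General Finite Operations Are Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coupling method for the union-closed sets conjecture compares the entropy of a random word with the largest entropy of the OR of two coupled copies of it. Yu asked for a single-letter expression for the limit of the resulting multi-letter bound, and whether such techniques can be sharp for exactly closed codes. This paper studies both questions when OR is replaced by a general operation on a finite alphabet. For a commutative operation $f$ with no input constraint, the limit is the best exponent $\gamma$ in the dimension-free inequality $|f(A,A)|\ge|A|^{\gamma}$. We prove that no algorithm approximates it from the table of $f$, although the version with two different sets is single-letter. We deduce that no algorithm distinguishes the binary operations whose analogue of Frankl's constant is $0$ from those for which it is at least $0.99$. The proofs rely on the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick. The alphabets used are unbounded, and the case of OR itself is not settled.
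\end{abstract}

\section{Introduction}

Let $*$ be a binary operation on a finite set $\Omega$, applied to words coordinatewise. A code $A\subseteq\Omega^{n}$ is \emph{closed} if $x*y\in A$ for all $x,y\in A$. Fix a set $D\subseteq\Omega$ of marked symbols. For $X$ uniform on $A$, put
\[
p_{A}:=\max_{i\in[n]}\P(X_{i}\in D).
\]
The \emph{Frankl constant} $\Fr(*,D)$ is the infimum of $p_{A}$ over all $n$ and all closed codes with $|A|\ge2$. For the OR operation $\vee$ on $\{0,1\}$, the closed codes are the union-closed families.

\begin{conjecture}[Frankl]
$\Fr(\vee,\{1\})=1/2$.
\end{conjecture}

Gilmer \cite{gilmer} obtained the first positive lower bound. His starting point is that $H(X\vee X')\le H(X)$ when $X,X'$ are independent and uniform on a closed code. The sharp form of this argument gives $\frac{3-\sqrt5}{2}$ \cite{ahs,cl,pebody,sawin}, which is optimal for approximately closed codes \cite{cl}. Sawin \cite{sawin} passed this value by coupling $X$ and $X'$ dependently, and Yu \cite{yu} and Cambie \cite{cambie} evaluated his bound as $0.38234\ldots$. Further couplings were introduced by Liu \cite{liu}, and a computer-assisted argument of Jiang \cite{jiang} gives $0.38288$.

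Yu \cite{yu} also isolated the full strength of the method: the infimum, over input distributions in dimension $n$, of the largest ratio $H(X\vee X')/H(X)$ given by any coupling. Regarding OR as a multi-access channel, he raised two questions. Does the limit of this quantity as $n\to\infty$ have a single-letter expression? Can information-theoretic bounds, which are sharp for approximate closure, be sharp for exact closure as well?

The chain rule and the sequential couplings behind these bounds apply to every finite operation, so one might hope for answers that do too. The present paper shows that there are no computable answers of this generality. Neither the limit nor the Frankl constant can be computed from the table of the operation.

\section{Main Results}

All logarithms are to base $2$. A \emph{channel} is a map $f:\calX\times\calX\to\calZ$ between finite sets, with $|\calX|\ge2$ and $f(x,x')=f(x',x)$. It acts on words coordinatewise. A \emph{self-coupling} of a random word $X$ is a pair $(X,X')$ in which $X'$ has the law of $X$. Define
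\begin{equation}\label{eq:gamma}
\Gamma_{n}(f):=\inf_{X\in\calX^{n}:\,H(X)>0}\ \max_{(X,X')}\frac{H(f(X,X'))}{H(X)},
\qquad \Gamma(f):=\lim_{n\to\infty}\Gamma_{n}(f),
\end{equation}
where the maximum is over self-couplings. Appending a constant coordinate shows that $\Gamma_{n}(f)$ is nonincreasing in $n$. Since $f$ is commutative, restricting to symmetric couplings changes nothing.

Yu's quantity has the additional constraints $\P(X_{i}\in D)\le t$. Definition \eqref{eq:gamma} is the case $D=\emptyset$, which any formula for general channels would have to cover. It has the following combinatorial meaning.

\begin{prop}\label{prop:sets}
$\Gamma(f)$ is the largest $\gamma$ such that $|f(A,A)|\ge|A|^{\gamma}$ for all $n$ and all nonempty $A\subseteq\calX^{n}$.
\end{prop}

\begin{proof}
Taking $X$ uniform on $A$ shows that $\gamma=\Gamma(f)$ is admissible. Conversely, fix a law $P$ on $\calX^{n}$ with $H(P)>0$. Choose types $P_{l}\to P$, with type classes $A_{l}\subseteq(\calX^{n})^{l}$. Then $\log|A_{l}|=lH(P)+o(l)$. The joint type of two members of $A_{l}$ is a self-coupling of $P_{l}$, and it determines the type of their output. Counting by types and using compactness gives $\log|f(A_{l},A_{l})|\le l\max H(f(X,X'))+o(l)$, with the maximum over self-couplings of $P$.
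\end{proof}

We therefore call $\Gamma(f)$ the \emph{doubling exponent} of $f$. For example, it equals $\log3$ for integer addition on $\{0,1\}$ \cite{hs,woodall}.

It is essential that $X$ and $X'$ have the same law. Suppose that every two laws on $\calX$ admit a coupling with $H(f(X,X'))\ge\frac{\gamma}{2}(H(X)+H(X'))$. The greedy coupling of \cite{sawin,yu} and the chain rule then give the same inequality for every two laws on $\calX^{n}$. So the problem with two laws has the same answer in every dimension. Our first result is that the problem with one law has no computable answer.

\begin{thm}\label{thm:main}
No recursively enumerable set of pairs $(f,\gamma)$, with $f$ a channel and $\gamma>0$ rational, contains every pair with $\Gamma(f)>\gamma$ and no pair with $\Gamma(f)<\gamma$. In particular:
\begin{enumerate}
\item[(a)] no algorithm, given $f$ and a rational $\delta>0$, computes $\Gamma(f)$ to within $\delta$;
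\item[(b)] given $f$ and $\gamma$, it is undecidable whether $|f(A,A)|\ge|A|^{\gamma}$ for all $n$ and all nonempty $A\subseteq\calX^{n}$.
\end{enumerate}
\end{thm}

Thus even an infinite hierarchy of dimension-free lower bounds, if it can be computed from $f$, fails to converge to $\Gamma(f)$ for some channel. The corresponding result for exactly closed codes has an almost maximal gap.

\begin{thm}\label{thm:frankl}
Fix $\epsilon\in(0,1)$. Consider pairs $(*,D)$, where $*$ is a binary operation on a finite set (not necessarily commutative or associative) and $D$ is a subset. No recursively enumerable set of such pairs contains every pair with $\Fr(*,D)\ge1-\epsilon$ and no pair with $\Fr(*,D)=0$. In particular, $\Fr$ cannot be computed to within any fixed error smaller than $1/2$.
\end{thm}

\begin{cor}
If ZFC is consistent, there is a pair with $\Fr(*,D)\ge0.99$ for which ZFC proves none of the inequalities $\Fr(*,D)\ge1/l$, $l=1,2,\dots$.
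\end{cor}

\begin{proof}
The pairs for which ZFC proves one of these inequalities form a recursively enumerable set. By consistency it contains no pair with $\Fr=0$, since for such a pair each inequality is refuted by a finite code. Apply Theorem~\ref{thm:frankl}.
\end{proof}

Our source of undecidability is the following. A \emph{test} consists of a finite set $\Sigma$, a finite subset $\calW$ of the free group on $\Sigma$, and a family $\calA$ of subsets of $\calW$. When the free group acts on a nonempty finite set, a point $j$ is \emph{good} if $\{w\in\calW:wj=j\}\in\calA$, and \emph{bad} otherwise.

\begin{thm}[{\cite[Theorems 7.3 and 7.4]{bclv}, \cite[Theorem 2.31]{bcv}}]\label{thm:bclv}
There is an algorithm that turns a Turing machine into a test with these properties. If the machine halts, some finite action has only good points. If it does not halt, there is $\lambda>0$ such that in every finite action at least a proportion $\lambda$ of the points are bad.
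\end{thm}

In the language of \cite{bclv}, $\calW$ is the union of the word sets of the challenges, and a point is good if its stabilizer passes every challenge of positive probability.

Theorem~\ref{thm:bclv} has recently been used to show that quantum capacity is uncomputable \cite{quantum}. Other undecidability results in information theory concern channels with memory \cite{epg}, network coding \cite{li}, information inequalities \cite{ineq}, and Gaussian networks \cite{gauss}. A combinatorial precedent is the theorem of Hatami and Norine on graph densities \cite{hn}. The difficulty in our setting is that there is only one code and one operation, and that the ratio in \eqref{eq:gamma} does not involve the block length.

Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, using a rigidity statement proved in Section~\ref{sec:rigid}. Theorem~\ref{thm:frankl} is deduced in Section~\ref{sec:frankl}.

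\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Fix a test produced by Theorem~\ref{thm:bclv}. Implied constants in Sections~\ref{sec:main} and~\ref{sec:rigid} depend only on this test. Enlarging $\calW$ and adjusting $\calA$, we assume that $\calW$ is a ball of positive radius about the identity $e$. Let
\[
\calC:=\bigl\{c\in[\,|\calW|\,]^{\calW}:\{w:c^{w}=c^{e}\}\in\calA\bigr\}.
\]
If $\calC$ is empty, no point can be good and the machine is known not to halt. So assume $\calC\ne\emptyset$.

\subsection{A signed distance}

For an integer $K$, a \emph{base letter} is an element $b=(c,(b^{w})_{w\in\calW})$ of
\[
\calB:=\calC\times(\{\pm1\}^{K})^{\calW}.
\]
We call the $c^{w}$ its \emph{colors} and the $b^{w}$ its \emph{names}. Two base letters $b,b'$ have \emph{overlaps} $r^{w}:=\langle b^{w},b'^{w}\rangle/K$, and we write $r=(r^{w})_{w}$.

Introduce bits $\varphi_{w,z}$ and $\chi_{w}$ for all $w\in\calW$ and all colors $z$, and bits $\psi_{w,s},\psi'_{w,s}$ for all $s\in\Sigma$ and $w$ with $w,ws\in\calW$. Let $\Theta$ be a set of equally spaced points from $-1$ to $-1/2$, with one point for each assignment of values to these bits. Each bit is then a function $\Theta\to\{0,1\}$. Extend it to $[-1,1]$ by giving it the value $0$ at $1$ and interpolating linearly. Define
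\begin{align*}
T(c,r):={}&\sum_{w,z}\bigl[\one\{c^{e}=z\}\varphi_{w,z}(r^{e})-\one\{c^{w}=z\}\varphi_{w,z}(r^{w})\bigr]\\
&+\sum_{w}\one\{c^{w}=c^{e}\}\,|\chi_{w}(r^{w})-\chi_{w}(r^{e})|\\
&+\sum_{w,s}\bigl[\psi_{w,s}(r^{e})\psi'_{w,s}(r^{w})-\psi_{w,s}(r^{s})\psi'_{w,s}(r^{ws})\bigr].
\end{align*}
Let $\kappa(x):=4\dist(x,\Theta)-1$ on $[-1,0]$ and $\kappa(x):=1-x$ on $[0,1]$. This function is $4$-Lipschitz, and with $x^{-}:=\max\{-x,0\}$ it satisfies
\begin{equation}\label{eq:kappa}
\kappa(x)\ge1-x-5x^{-},\qquad \kappa(x)+1\ge\tfrac12\dist(x,\Theta).
\end{equation}
For a rational $\eta\in(0,1)$, put
\begin{equation}\label{eq:d}
d(b,b'):=\one\{c\ne c'\}+\sum_{w}\bigl[\kappa(r^{w})-\kappa(r^{e})\bigr]+\frac{\eta}{2}\bigl[T(c,r)+T(c',r)\bigr].
\end{equation}
The function $d$ is symmetric and rational-valued, and $d(b,b)=0$. It is $O(1)$ in absolute value and $O(1)$-Lipschitz in $r$. It may be negative. For a random word $B\in\calB^{N}$, define
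\[
\diam(B):=\max_{(B,B')}\ \E\sum_{j=1}^{N}d(B_{j},B'_{j})\ \ge0,
\]
where the maximum is over self-couplings.

\begin{prop}\label{prop:rigid}
\begin{enumerate}
\item[(i)] Suppose that an action on $[N]$ has only good points. For all $K$ and $\eta$ there is a set of $2^{KN}$ words in $\calB^{N}$, any two of which satisfy $\sum_{j}d(b_{j},b'_{j})=0$. These words all have the same colors and satisfy $b_{j}^{w}=b^{e}_{wj}$.
\item[(ii)] Suppose that the machine does not halt. For every sufficiently small $\eta$, there is no sequence of random words $B\in\calB^{N}$, with $K\to\infty$ and $N=N(K)\ge1$, such that
\[
H(B)\ge(1-o(1))KN\qquad\text{and}\qquad\diam(B)=o(N).
\]
\end{enumerate}
\end{prop}

\subsection{The channel}

For an integer $k$, set
\[
K=k^{2},\qquad L=k^{3},\qquad \tau=k^{6},\qquad m=k^{7}.
\]
The input alphabet is $\calX:=\calB\times[2^{m}]$. We call the second component of a letter its \emph{payload}. Fix a bijection between names and $[2^{K}]$, so that $\calX\subset\mathbb{Z}^{2|\calW|+1}$. For letters $x,x'$ with base parts $b,b'$, let
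\[
t(x,x'):=\tau+\lfloor L\,d(b,b')\rfloor .
\]
We only use those $k$ for which $\tau/2\le t\le2\tau$ everywhere. This can be checked, and it holds for all large $k$.

A \emph{table} is a symmetric function $g$ that assigns to each pair $(x,x')$ a binary string of length $t(x,x')$. Given a table, define
\begin{equation}\label{eq:f}
f(x,x'):=\bigl(x+x',\,g(x,x')\bigr),\qquad
\gamma:=1+\frac{\tau+\lceil\log\tau\rceil+4}{m+K}.
\end{equation}
The output alphabet $\calZ$ consists of all pairs of a sum and a string of length at most $2\tau$. We have $\Lambda:=\log|\calX|=m+O(K)$. For large $k$, both $\Lambda$ and $\log|\calZ|$ are at most $2m$.

\begin{lem}\label{lem:yes}
If the machine halts, then $\Gamma(f)<\gamma$ for every choice of $\eta$, $k$ and $g$.
\end{lem}

\begin{proof}
Let $A$ consist of the words of Proposition~\ref{prop:rigid}(i), with arbitrary payloads. Then $\log|A|=(m+K)N$. The first component of an output word is determined by the $N$ sums of $e$-names and the $N$ sums of payloads. So it takes at most $2^{(m+K+2)N}$ values. The $N$ strings have total length at most $\tau N$, and their lengths can be chosen in at most $(2\tau)^{N}$ ways. Hence
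\[
\log|f(A,A)|\le(m+K+\tau+\log\tau+3)N<\gamma\log|A|.\qedhere
\]
\end{proof}

\subsection{A single-letter inequality}

We next choose a table for which the strings carry nearly their full length in entropy whenever the inputs have high entropy. The error term must vanish together with the input entropy, since a word can have arbitrarily many nearly constant coordinates.

For small entropies we use a theorem of Green, Manners and Tao \cite[Theorem 1.3]{gmt}. It says that two finitely supported random variables in an abelian group, whose entropic Ruzsa distance $\delta$ is below an absolute constant, are both within Ruzsa distance $O(\delta)$ of the uniform law on a finite subgroup. A torsion-free group has only the trivial finite subgroup. So there is an absolute $c_{0}>0$ such that independent, finitely supported $X,X'$ in a torsion-free abelian group satisfy
\begin{equation}\label{eq:gmt}
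H(X+X')-\tfrac12\bigl(H(X)+H(X')\bigr)\ge c_{0}\min\{1,H(X)\}.
\end{equation}

\begin{lem}\label{lem:table}
There is a constant $C$ such that, for every large $k$, some table has the following property. Let $X,X'\in\calX$ be independent, with supports of size at most $2^{\ell}$, where $m\le\ell\le2m$. Suppose that $t(X,X')\ge t_{0}$ almost surely, where $\tau/2\le t_{0}\le2\tau$. Put $\alpha=H(X)/\ell$ and $\alpha'=H(X')/\ell$. Then
\[
H(f(X,X'))\ge\frac{H(X)+H(X')}{2}+(t_{0}-C\log k)(\alpha+\alpha'-\alpha\alpha').
\]
\end{lem}

\begin{proof}
\emph{A counting bound.} Choose the strings uniformly and independently, one for each unordered pair. For nonempty $S,S'\subseteq\calX$ and $Q\subseteq\calZ$, let $\nu$ be the number of pairs in $S\times S'$ that $f$ maps into $Q$. Let $t_{Q}$ be the least length of a string occurring in $Q$. Each element of $Q$ fixes the sum $x+x'$, so
\begin{equation}\label{eq:trivial}
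\nu\le|Q|\min\{|S|,|S'|\},\qquad
\E\nu\le\mu:=|Q|\min\{|S|,|S'|\}\,2^{-t_{Q}}.
\end{equation}
The variable $\nu/2$ is a sum of independent variables with values in $[0,1]$. Thus $\E2^{\nu/2}\le2^{\mu}$, and $\P(\nu\ge2\mu+2y)\le2^{-y}$. There are at most $2^{2m(|S|+|S'|+|Q|)}$ triples with given sizes. A union bound with $y=3m(|S|+|S'|+|Q|)$ gives a table such that, for all triples,
\begin{equation}\label{eq:count}
\nu\le2\mu+6m(|S|+|S'|+|Q|).
\end{equation}
Fix this table.

\emph{From counting to entropy.} Write $Z=f(X,X')$ and
\[
I=-\log P_{X}(X),\qquad I'=-\log P_{X'}(X'),\qquad I''=-\log P_{Z}(Z).
\]
Define the nondecreasing function $\Phi(u,u'):=\max\{u,u'\}+\min\{u,u',t_{0}\}$. Consider the event that $I,I',I''$ have integer parts $i,i',i''$, where by symmetry $i\ge i'$, and suppose that $\delta:=\Phi(i,i')-i''\ge0$. The three level sets have sizes at most $2^{i+1}$, $2^{i'+1}$ and $2^{i''+1}$. By \eqref{eq:count} and \eqref{eq:trivial} respectively, the probability of the event is at most each of
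\[
O(m)\bigl(2^{i''-i-t_{0}}+2^{i''-i-i'}+2^{-i'}\bigr)\qquad\text{and}\qquad 4\cdot2^{i''-i}.
\]
Use the first bound if $i'\ge\delta/2$ and the second otherwise. In both cases the probability is $O(m2^{-\delta/2})$.

Now $\P(\max\{I,I'\}>4m)\le2^{1-2m}$, and there are $O(m^{3})$ triples with $i,i'\le4m$ and $\delta\ge0$. Hence $I''\ge\Phi(I,I')-O(\log k)$ outside an event of probability $O(1/m)$. Put $U=\min\{I,\ell\}$ and $U'=\min\{I',\ell\}$. As $\Phi(U,U')\le4m$, we get $H(Z)\ge\E\Phi(U,U')-O(\log k)$. Since $\P(I>\ell+y)\le2^{-y}$, we also have $\E U\ge H(X)-O(1)$, and likewise for $U'$. Therefore
\begin{equation}\label{eq:gain}
\Delta:=H(Z)-\frac{H(X)+H(X')}{2}\ge\E G-O(\log k),
\end{equation}
where
\[
G:=\frac{|U-U'|}{2}+\min\{U,U',t_{0}\}\ \ge\ \min\Bigl\{\frac{U+U'}{2},\,t_{0}\Bigr\}.
\]

\emph{Absorbing the error.} Assume $h:=H(X)\ge H(X')$, and put $\beta=\alpha+\alpha'-\alpha\alpha'$. Because $t_{0}\le\ell/2$, we have $G\ge t_{0}\bigl(1-(1-U/\ell)(1-U'/\ell)\bigr)$. By independence, $\E G\ge t_{0}\beta-O(1)$. If $h\ge\ell/4$, then $\beta\ge1/4$, and the claim follows from \eqref{eq:gain}.

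If $h<\ell/4$, then
\[
t_{0}\beta\le2t_{0}h/\ell\le\min\{4h/k,\ t_{0}/2\},
\]
and it suffices to show that $\Delta$ is at least this minimum. For $h\le\sqrt{k}$, this follows from \eqref{eq:gmt}. For $h>\sqrt{k}$, condition on $U'$. If $U'\le\frac12\E U$, the conditional mean of $|U-U'|/2$ is at least $\frac14\E U$. Otherwise $G\ge\min\{\frac14\E U,t_{0}\}$. Thus \eqref{eq:gain} gives $\Delta\ge\min\{h/4,t_{0}\}-O(\log k)$, which is enough.
\end{proof}

The lemma extends to words by Gilmer's chain-rule argument. Let $X,X'\in\calX^{n}$ be independent, possibly with different laws, and suppose that the pair $(X_{i},X'_{i})$ satisfies the hypotheses with parameters $\ell_{i},t_{i}$. Put $\alpha_{i}=H(X_{i}|X^{i-1})/\ell_{i}$, and define $\alpha'_{i}$ likewise. We have $H(f(X,X'))\ge\sum_{i}H(f(X_{i},X'_{i})|X^{i-1},X'^{i-1})$, and the two pasts are independent. So
\begin{equation}\label{eq:chain}
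H(f(X,X'))\ge\frac{H(X)+H(X')}{2}+\sum_{i}(t_{i}-C\log k)(\alpha_{i}+\alpha'_{i}-\alpha_{i}\alpha'_{i}).
\end{equation}

\subsection{Completing the reduction}

\begin{lem}\label{lem:no}
If the machine does not halt, then $\Gamma(f)>\gamma$ for some choice of $\eta$, $k$ and $g$.
\end{lem}

\begin{proof}
Fix a small rational $\eta$ as in Proposition~\ref{prop:rigid}(ii), and use the tables of Lemma~\ref{lem:table}. Suppose that $\Gamma(f)\le\gamma$ for all large $k$. For each such $k$ there is a random word $X$, of some length, with $H(X)>0$ and
\begin{equation}\label{eq:upper}
H(f(X,X'))\le H(X)+\frac{\tau+O(\log k)}{m+K}\,H(X)
\end{equation}
for every self-coupling. We will extract from $X$ a word that violates Proposition~\ref{prop:rigid}(ii).

First we locate the coordinates that carry the entropy. Let $a_{i}=H(X_{i}|X^{i-1})/\Lambda\in[0,1]$. Apply \eqref{eq:chain} to the independent coupling, with $\ell_{i}=\Lambda$ and $t_{i}=\tau-O(L)$. Comparison with \eqref{eq:upper} gives
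\[
(\tau-O(L))\sum_{i}(2a_{i}-a_{i}^{2})\le(\tau+O(k))\sum_{i}a_{i}.
\]
Hence $\sum_{i}a_{i}(1-a_{i})=O(k^{-3})\sum_{i}a_{i}$. With $J=\{i:a_{i}>1/2\}$ and $N=|J|$, it follows that
\begin{equation}\label{eq:J}
\sum_{i\notin J}a_{i}=O(k^{-3}N),\qquad H(X)=(1+O(k^{-3}))\,mN .
\end{equation}
In particular $N\ge1$. Let $B\in\calB^{J}$ be the base part of $X_{J}$, so that $H(B)=O(KN)$.

Now take any self-coupling $(B,B')$. Extend it to a self-coupling of $X$ by drawing $X$ given $B$ and $X'$ given $B'$, independently. Let $Z=f(X,X')$. The sum $B+B'$ is a function of $Z$ and also of $(B,B')$, so
\begin{equation}\label{eq:split}
H(Z)\ge H(B+B')+H(Z|B,B').
\end{equation}
Given $(B,B')=(b,b')$, put
\[
\beta_{i}:=\frac{H(X_{i}|X^{i-1},B=b)+H(X'_{i}|X'^{i-1},B'=b')}{2m}.
\]
Then $\sum_{i}\E\beta_{i}=(H(X)-H(B))/m$, and $\beta_{i}\le1$ for $i\in J$. Conditioning reduces entropy, so \eqref{eq:J} gives
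\begin{equation}\label{eq:beta}
\sum_{i\notin J}\E\beta_{i}=O(k^{-3}N),\qquad\text{and hence}\qquad\sum_{i\in J}\E(1-\beta_{i})=O(k^{-3}N).
\end{equation}

Apply \eqref{eq:chain} conditionally on $(B,B')$. For $i\in J$ take $\ell_{i}=m$ and $t_{i}=\tau+\lfloor Ld(b_{i},b'_{i})\rfloor$. For $i\notin J$ take $\ell_{i}=\Lambda$ and $t_{i}=\tau-O(L)$. Since $\alpha+\alpha'-\alpha\alpha'\ge(\alpha+\alpha')/2$, the $i$-th term of the sum in \eqref{eq:chain} is at least
\[
\begin{cases}
\tau\beta_{i}+Ld(b_{i},b'_{i})-O(L)(1-\beta_{i})-O(\log k), & i\in J,\\
\tau\beta_{i}-O(L)\beta_{i}, & i\notin J.
\end{cases}
\]
Using \eqref{eq:beta}, $L=k^{3}$ and $\tau/m=1/k$, we obtain
\[
H(Z|B,B')\ge\Bigl(1+\frac1k\Bigr)\bigl(H(X)-H(B)\bigr)+L\sum_{i\in J}\E d(B_{i},B'_{i})-O(N\log k).
\]
By \eqref{eq:J}, $\bigl(\frac{\tau}{m}-\frac{\tau}{m+K}\bigr)H(X)=KN/k+O(N)$. Combining the last display with \eqref{eq:upper} and \eqref{eq:split} therefore yields
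\[
H(B+B')-H(B)+L\sum_{i\in J}\E d(B_{i},B'_{i})+\frac{KN-H(B)}{k}\le O(N\log k).
\]
The choice $B'=B$ gives $H(B)\ge KN-O(Nk\log k)=(1-o(1))KN$. A coupling attaining the diameter gives $\diam(B)=O(KN/L)=o(N)$. This contradicts Proposition~\ref{prop:rigid}(ii).
\end{proof}

Suppose that a recursively enumerable set as in Theorem~\ref{thm:main} exists. Given a Turing machine, enumerate all triples $(\eta,k,g)$ and search for one whose pair \eqref{eq:f} belongs to the set. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the search succeeds exactly when the machine does not halt. This is impossible, because the non-halting machines are not recursively enumerable.

Finally, an algorithm as in (a) would enumerate the pairs with $\Gamma(f)>\gamma$. By Proposition~\ref{prop:sets}, an algorithm for (b) would enumerate the pairs with $\Gamma(f)\ge\gamma$. Both have just been excluded. \qed

\section{Proof of Proposition \ref{prop:rigid}}\label{sec:rigid}

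For (i), join $j$ to $wj$ whenever $w\in\calW$ and $wj\ne j$. This graph has maximum degree less than $|\calW|$, so it has a proper coloring $z_{1},\dots,z_{N}$ with $|\calW|$ colors. Put $c_{j}^{w}=z_{wj}$. Then $c_{j}\in\calC$, because $j$ is good. Choose the names $b_{j}^{e}$ freely and put $b_{j}^{w}=b^{e}_{wj}$. Any two such words have $r_{j}^{w}=r^{e}_{wj}$. Each group element permutes $[N]$, so every bracket in $T$, and every difference $\kappa(r^{w})-\kappa(r^{e})$, sums to zero over $j$. The terms containing $\chi_{w}$ vanish individually. This proves (i).

For (ii), suppose that such a sequence exists. The notation $o(\cdot)$ refers to $K\to\infty$ with $\eta$ fixed, and constants in $O(\cdot)$ do not depend on $\eta$. Write $c_{j}$ for the color tuple of $B_{j}$, write $B^{w}_{j,a}$ for the $a$-th digit of the name $B_{j}^{w}$, and let $V=(B_{j}^{e})_{j}\in\{\pm1\}^{[N]\times[K]}$.

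\paragraph{Step 1: $V$ may be assumed uniform.}
We use the pinning argument of \cite{montanari,rt}. Let $l_{0}=\lceil\sqrt K\rceil$, and let $a_{1},\dots,a_{l_{0}}$ be independent and uniform in $[K]$. Let $W_{l}$ consist of $V$, all colors, and the digits $a_{1},\dots,a_{l}$ of all names. For fixed indices,
\[
\sum_{l<l_{0}}I(B^{w}_{j,a};B^{w}_{j,a_{l+1}}|W_{l})\le\sum_{l<l_{0}}\bigl[H(B^{w}_{j,a}|W_{l})-H(B^{w}_{j,a}|W_{l+1})\bigr]\le1.
\]
So we can fix $l<l_{0}$ and $a_{1},\dots,a_{l}$ such that, with $W=W_{l}$, the average of $I(B^{w}_{j,a};B^{w}_{j,a'}|W)$ over $j,w,a,a'$ is at most $1/l_{0}$.

Let $B'$ be a conditionally independent copy of $B$ given $W$. Given $W$, the overlap $r_{j}^{w}$ has a nonnegative mean, namely the average over $a$ of the squared mean of $B^{w}_{j,a}$. Its variance is at most twice the average over $a,a'$ of the absolute covariance of $B^{w}_{j,a}$ and $B^{w}_{j,a'}$. Pinsker's inequality now gives $\sum_{j,w}\E(r_{j}^{w})^{-}=o(N)$.

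In this coupling $c_{j}=c'_{j}$ and $r_{j}^{e}=1$. Moreover $|T(c,r)|=O\bigl(\sum_{w}(1-r^{w})\bigr)$, because all the bit functions vanish at $1$. For small $\eta$, \eqref{eq:kappa} and \eqref{eq:d} therefore give
\[
\tfrac12\sum_{j,w}\E(1-r_{j}^{w})\le\diam(B)+o(N)=o(N).
\]
Thus $B$ and $B'$ differ in $o(KN)$ digits on average. Since $H(B^{w}_{j,a}|W)\le H(B^{w}_{j,a}|B'^{w}_{j,a})$, Fano's inequality yields $H(B|W)=o(KN)$. Also $H(W)\le H(V)+O(\sqrt K\,N)$. Hence $H(V)\ge(1-o(1))KN$.

By Marton's transportation inequality \cite{marton}, a random vector in $\{\pm1\}^{M}$ with entropy $M-\delta$ can be coupled to a uniform vector at expected Hamming distance at most $\sqrt{M\delta}$. Replace $V$ in $B$ by such a uniform vector. Every self-coupling of the new word lifts to a self-coupling of the pair (old word, new word). Since $d$ is Lipschitz in $r$, the diameter remains $o(N)$. From now on $V$ is uniform.

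\paragraph{Step 2: negatively correlated couplings.}
Fix $\theta\in\Theta^{N}$. Let $\xi_{j,a}$ be independent signs with mean $\theta_{j}$, independent of $V$, and set $V'_{j,a}=V_{j,a}\xi_{j,a}$. Draw $B$ given $V$ and $B'$ given $V'$, independently. This is a symmetric self-coupling, and $\E|r_{j}^{e}-\theta_{j}|\le K^{-1/2}$. So $\E\kappa(r_{j}^{e})=-1+o(1)$. By \eqref{eq:kappa} and \eqref{eq:d}, uniformly in $\theta$,
\[
\sum_{j}\E\Bigl[\one\{c_{j}\ne c'_{j}\}+\tfrac12\sum_{w}\dist(r_{j}^{w},\Theta)\Bigr]+\eta\sum_{j}\E T(c_{j},r_{j})\le o(N).
\]
The first sum is nonnegative, and $T$ is bounded. Thus, for large $K$ and all $\theta$,
\begin{align}
\sum_{j}\P(c_{j}\ne c'_{j})+\sum_{j,w}\E\dist(r_{j}^{w},\Theta)&=O(\eta N),\label{eq:first}\\
\sum_{j}\E T(c_{j},r_{j})&\le\eta N.\label{eq:second}
\end{align}
Fix one such $K$.

\paragraph{Step 3: each name points to one position.}
First take $\theta\equiv-1/2$. By tensorization \cite{wits} and data processing, the maximal correlation of $B$ and $B'$ is at most $1/2$. Applying this to the indicators of the values of $c_{j}$ gives $\P(c_{j}\ne c'_{j})\ge\frac12(1-\max_{c}\P(c_{j}=c))$. So there are deterministic $\bar c_{j}\in\calC$ with
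\begin{equation}\label{eq:colors}
\sum_{j}\P(c_{j}\ne\bar c_{j})=O(\eta N).
\end{equation}

Next consider a digit $U=B^{w}_{j,a}$ and its counterpart $U'$ in $B'$. Let $F=\E[U|V]$, let $F_{1}$ be the degree-one part of its Fourier--Walsh expansion, and put $\delta_{U}:=1-\E F_{1}^{2}=\E(U-F_{1})^{2}$. Then
\[
\E[UU']=\sum_{S}(-\tfrac12)^{|S|}\hat F(S)^{2}\ge-\tfrac12(1-\delta_{U})-\tfrac18\delta_{U}=-\tfrac12+\tfrac38\delta_{U}.
\]
On the other hand, $r_{j}^{w}\le-\frac12+\dist(r_{j}^{w},\Theta)$. By \eqref{eq:first}, the average of $\delta_{U}$ over all digits is $O(\eta)$.

The theorem of Friedgut, Kalai and Naor \cite{fkn} states that a $\pm1$-valued function on the cube with degree-one weight at least $1-\delta$ agrees with a signed coordinate, except with probability $O(\delta)$. The sign of $F_{1}$ is at least as close to $F_{1}$ as $U$ is. It therefore has degree-one weight at least $1-\delta_{U}$, and it differs from $U$ with probability at most $\delta_{U}$. So $U$ agrees with a fixed signed digit of $V$, except with probability $O(\delta_{U})$. For $w=e$ we use the digit itself.

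Let $\mu_{j}^{w}$ be the empirical distribution on $[N]\times[K]$ of the $K$ digits assigned in this way to the name $B_{j}^{w}$. Put $\tilde r_{j}^{w}=\sum_{i,a}\mu_{j}^{w}(i,a)\,\xi_{i,a}$. The signs cancel in the product $UU'$, and the laws of $B$ and of $B'$ do not depend on $\theta$. Hence, for \emph{every} $\theta$,
\begin{equation}\label{eq:tilde}
\sum_{j,w}\E|r_{j}^{w}-\tilde r_{j}^{w}|=O(\eta N).
\end{equation}

For $\theta\equiv-1/2$, the variable $\tilde r_{j}^{w}$ has mean $-1/2=\max\Theta$. Its mean absolute deviation is thus at most $2\,\E\dist(\tilde r_{j}^{w},\Theta)$. It is bounded and has variance $\frac34\|\mu_{j}^{w}\|_{2}^{2}$, so \eqref{eq:first} and \eqref{eq:tilde} give $\sum_{j,w}\|\mu_{j}^{w}\|_{2}^{2}=O(\eta N)$. For general $\theta$, the variance of $\tilde r_{j}^{w}$ is at most $\|\mu_{j}^{w}\|_{2}^{2}$. Writing $P^{w}_{ji}=\mu_{j}^{w}(\{i\}\times[K])$ and using the Cauchy--Schwarz inequality, we obtain
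\begin{equation}\label{eq:linear}
\sum_{j,w}\E\Bigl|r_{j}^{w}-\sum_{i}P^{w}_{ji}\theta_{i}\Bigr|=O(\sqrt\eta\,N).
\end{equation}

Now choose the $\theta_{i}$ independently and uniformly from two adjacent points of $\Theta$. After rescaling these points to $\pm1$, \eqref{eq:first} and \eqref{eq:linear} show that
\[
\sum_{j,w}\E\Bigl(1-\Bigl|\sum_{i}P^{w}_{ji}\zeta_{i}\Bigr|\Bigr)=O(\sqrt\eta\,N)
\]
for independent uniform signs $\zeta_{i}$. Each summand is at least
\[
\tfrac12\Bigl(1-\sum_{i}(P^{w}_{ji})^{2}\Bigr)\ge\tfrac12\Bigl(1-\max_{i}P^{w}_{ji}\Bigr).
\]
Let $\sigma_{w}(j)$ be an index attaining this maximum, so that $\sigma_{e}$ is the identity. Then \eqref{eq:linear} remains true with $\theta_{\sigma_{w}(j)}$ in place of the inner sum. Together with \eqref{eq:second} and \eqref{eq:colors}, this gives the deterministic inequality
\begin{equation}\label{eq:det}
\sum_{j}T\bigl(\bar c_{j},(\theta_{\sigma_{w}(j)})_{w}\bigr)\le O(\sqrt\eta\,N)\qquad\text{for all }\theta\in\Theta^{N}.
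\end{equation}

\paragraph{Step 4: recovering an action.}
In this step, ``almost all'' means all but $O(\sqrt\eta\,N)$. Choosing $\theta$ amounts to choosing every bit freely at every position. We apply \eqref{eq:det} in three ways, each time setting the bits not mentioned to zero.

First fix $w$, and call $i$ \emph{missed} if no $j$ has $\sigma_{w}(j)=i$ and $\bar c_{j}^{\,w}=\bar c_{i}^{\,e}$. At each missed $i$, set $\varphi_{w,z}=1$ for $z=\bar c_{i}^{\,e}$. The left side of \eqref{eq:det} then counts the missed points. So almost all $i$ have such a preimage $j$, and distinct points have distinct preimages. After changing each $\sigma_{w}$ at $O(\sqrt\eta\,N)$ points, which preserves \eqref{eq:det}, we may assume that $\sigma_{w}$ is a permutation and that
\begin{equation}\label{eq:match}
\bar c_{j}^{\,w}=\bar c^{\,e}_{\sigma_{w}(j)}\quad\text{for almost all }j.
\end{equation}

Second, give $\chi_{w}$ independent uniform values at the $N$ positions and take expectations. This shows that, for almost all $j$, $\bar c_{j}^{\,w}=\bar c_{j}^{\,e}$ implies $\sigma_{w}(j)=j$. The converse follows from \eqref{eq:match}. Since $\bar c_{j}\in\calC$,
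\begin{equation}\label{eq:good}
\{w\in\calW:\sigma_{w}(j)=j\}\in\calA\quad\text{for almost all }j.
\end{equation}

Third, fix $(w,s)$ and take independent uniform bits $u_{1},\dots,u_{N}$. Set $\psi_{w,s}=u_{i}$ at position $i$, and $\psi'_{w,s}=u_{i}$ at position $\sigma_{w}(i)$. The $j$-th term of \eqref{eq:det} has mean $0$ if $\sigma_{ws}(j)=\sigma_{w}(\sigma_{s}(j))$, and mean $1/4$ otherwise. So $\sigma_{ws}=\sigma_{w}\sigma_{s}$ at almost all points.

Let the free group act on $[N]$ through the permutations $\sigma_{s}$, $s\in\Sigma$. The last relation can also be read as $\sigma_{w}=\sigma_{ws}\sigma_{s}^{-1}$ at almost all points. Induction on the length of $w\in\calW$ therefore gives $\sigma_{w}(j)=wj$ for almost all $j$. By \eqref{eq:good}, the proportion of bad points is $O(\sqrt\eta)$. For small $\eta$ this is less than the constant $\lambda$ of Theorem~\ref{thm:bclv}, a contradiction. \qed

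\section{Proof of Theorem \ref{thm:frankl}}\label{sec:frankl}

We may assume that $\epsilon$ is rational. Given a channel $f$ and positive integers $p,q$, we construct a pair $(*,D)$ such that
\begin{equation}\label{eq:goal}
\Gamma(f)<p/q\ \Longrightarrow\ \Fr(*,D)=0,\qquad
\Gamma(f)\ge p/q\ \Longrightarrow\ \Fr(*,D)\ge1-\epsilon .
\end{equation}
The theorem then follows from Theorem~\ref{thm:main}. We first obtain \eqref{eq:goal} for nonempty codes closed under several operations, and then merge these operations into one.

Fix an integer $R\ge p/\epsilon$. Let $\Omega_{0}$ be the disjoint union of the following \emph{sorts}: $\calX^{1},\dots,\calX^{p}$; $\calZ^{1},\dots,\calZ^{q}$; $R$ further copies of $\calZ^{q}$; and $\{\bot\}$. Let $D_{0}$ consist of everything outside $\calX^{1},\dots,\calX^{p}$. The operations are listed below. Each returns $\bot$ on arguments for which it is not specified, and unary maps are treated as binary ones that ignore the second argument.
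\begin{itemize}
\item The coordinate projections $\calX^{l}\to\calX^{1}$, and the channel $f:\calX^{1}\times\calX^{1}\to\calZ^{1}$.
\item The concatenations $\calZ^{l}\times\calZ^{1}\to\calZ^{l+1}$ for $l<q$, and the identifications of $\calZ^{q}$ with each of its copies.
\item For each sort $S$, the operations given by $\mathrm{keep}_{S}(z,x)=x$ for $z\in S$ and by $\mathrm{drop}_{S}(z,x)=x$ for $z\notin S$.
\item The operation $\mathrm{merge}(x,y)$, equal to $x$ if $x\ne\bot$ and to $y$ otherwise.
\end{itemize}

Suppose that $\Gamma(f)<p/q$. By Proposition~\ref{prop:sets}, some $A$ satisfies $|f(A,A)|^{q}<|A|^{p}$. Take the words $A^{l}$ in the sort $\calX^{l}$, the words $f(A,A)^{l}$ in the sort $\calZ^{l}$, the $R$ copies of $f(A,A)^{q}$, and the constant word $\bot$. This code is closed. Each coordinate is marked in at most a proportion $(q+R+1)|f(A,A)|^{q}/|A|^{p}$ of its words. Replacing $A$ by its Cartesian powers sends this proportion to $0$.

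Suppose instead that $\Gamma(f)\ge p/q$, and let $A_{0}\subseteq\Omega_{0}^{n}$ be nonempty and closed. If some $z\in A_{0}$ uses more than one sort, then $I=\{i:z_{i}\in S\}$ is a nonempty proper subset of $[n]$ for some sort $S$. For $x,y\in A_{0}$, the word $\mathrm{merge}(\mathrm{keep}_{S}(z,x),\mathrm{drop}_{S}(z,y))$ agrees with $x$ on $I$ and with $y$ elsewhere. So $A_{0}$ is the product of its projections to $I$ and to the complement of $I$. Each projection is closed and has the same coordinate frequencies as $A_{0}$.

By induction on $n$, we may therefore assume that every word uses a single sort. Let $A$ be the set of words of sort $\calX^{1}$. Closure under the projections shows that there are at most $p|A|^{p}$ unmarked words. The other operations produce at least $R|f(A,A)|^{q}\ge R|A|^{p}$ marked words. Hence each coordinate is marked with frequency at least $R/(R+p)\ge1-\epsilon$.

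It remains to merge the operations. List them as $o_{1},\dots,o_{M-1}$, where $M\ge3$. Put $\Omega=\Omega_{0}\times\mathbb{Z}_{M}$ and $D=D_{0}\times\mathbb{Z}_{M}$, and define
\[
(x,a)*(y,b):=
\begin{cases}
(x,2), & b=a+1,\\
(x,b+1), & b\ne a+1,\text{ and }a=0\text{ or }a=b,\\
(o_{a}(x,y),0), & \text{otherwise.}
\end{cases}
\]
Write $\bar a$ for the constant word with entry $a$. If $A_{0}$ is closed under all the $o_{a}$, then $A_{0}\times\{\bar a:a\in\mathbb{Z}_{M}\}$ is closed under $*$ and has the same frequencies.

Conversely, let $A$ be closed under $*$ and let $(x,u),(y,v)\in A$. Squaring adds $\bar1$ to the second component, and $(x,u)*(x,u+\bar1)=(x,\bar2)$. Thus $A$ contains $(x,\bar a)$ for every $a$, and it contains $(x,\bar0)*(y,v-\bar1)=(x,v)$. It follows that $A$ is the product of its projection $A_{0}$ to $\Omega_{0}^{n}$ and its projection to $\mathbb{Z}_{M}^{n}$. In particular, $A$ and $A_{0}$ have the same frequencies. Finally,
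\[
(x,\bar a)*(y,\overline{a+2})=(o_{a}(x,y),\bar0)\qquad(a\ne0),
\]
so $A_{0}$ is closed under every $o_{a}$. This proves \eqref{eq:goal}. \qed

\section{Discussion}

The results leave both of Yu's questions open for OR, and they give no new bound on Frankl's constant. They show that a computable single-letter formula for OR, if one exists, cannot be an instance of a computable formula for all finite channels. Likewise, no method whose proofs can be checked mechanically determines the Frankl constant of every operation.

Dependent couplings have two roles in the proof. The diagonal coupling of the base letters forces the names to have almost full entropy. It has no counterpart in the problem with two different laws. Couplings with bounded maximal correlation, the class used in \cite{yu}, then force each digit to be a copy of a single digit elsewhere in the word. A nearly optimal code must in this way encode a finite group action that passes the test at most points.

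The channels constructed here have large alphabets and are designed for the reduction. It would be interesting to know whether Theorem~\ref{thm:main} remains true when $f$ is addition on a finite set of integers, or OR on a subset of $\{0,1\}^{k}$. In the second case it would concern unions of sets whose traces on fixed blocks are constrained. Our construction does not reach either case, because the table in Lemma~\ref{lem:table} is generic.

\end{document}
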